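# A Randomized Auction Algorithm with Logarithmic Dependence on the Costs and No Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a randomized auction algorithm whose only state is the price vector. Each iteration changes one price, using only the surplus at that node, and overshoots the value that maximizes the dual function. The two parameters are fixed and do not depend on the costs. For feasible problems with integer data, and from any starting prices, the algorithm reaches prices that round to a dual optimum. The expected number of iterations is logarithmic in the size of the costs and of the starting prices. It is polynomial for shortest paths, assignment, minimum cost flow with polynomially bounded capacities, and markets of indivisible gross substitutes. If the problem has binary variables and a unique optimum, a version with smaller parameters stops by itself at that optimum. The bounds are weaker than those of $\varepsilon$-scaling, but they show that scaling is not needed to eliminate price wars.

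## 1. Introduction

This paper concerns price wars, the long sequences of small price raises that make auction algorithms pseudopolynomial. Bertsekas's auction for the assignment problem [4], with increment $\varepsilon$ and costs of size $C$, can require a number of bids proportional to $C/\varepsilon$. His auction for shortest paths [5] is slowed in the same way by short cycles.

The known remedies add coordination or memory. In $\varepsilon$-scaling, the whole network passes through phases with decreasing increments, and the assignment problem with $n$ persons and arc set $\mathcal A$ is solved in $O(n|\mathcal A|\log(nC))$ time [7]. Graph reduction, which is specific to shortest paths, deletes arcs as the search proceeds [8]. Other auctions identify a set of prices and raise them together [6, 20]. For markets with gross substitutes, the auction of Kelso and Crawford [14] is pseudopolynomial, while the polynomial algorithms of Paes Leme and Wong [22] are centralized. Fast independent price updates are known for certain markets of divisible goods with continuous demand [10].

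Cerulli, De Leone and Piacente [9] tried a simpler idea for shortest paths, which is to raise the price further. The standard algorithm raises a price to the first breakpoint of the dual function. They give up dual feasibility and go to the second. These are the two ends of the interval on which the dual function (with unit capacities) is maximal along the coordinate. Their experiments show a useful saving, but price wars remain, as we will see in Proposition 4.2.

We show that a longer step removes them. The price moves beyond the maximizing interval, until all but a small part of the dual gain has been given back. The node is chosen with probability roughly proportional to its surplus. Under the assumptions of Section 2, the number of iterations then depends logarithmically on the costs. For the assignment problem with integer costs and starting prices bounded by $C$, an expected $O(n^3\log(nC))$ raises give prices that round to optimal ones. We know of no earlier worst-case polynomial bound for an auction that stores only prices and adjusts each price from its own surplus. The result has three restrictions: the algorithm is randomized, its bound is larger than that of $\varepsilon$-scaling, and it is pseudopolynomial in the capacities.

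Several ingredients come from elsewhere. Jumping across a level set is the overrelaxation used in Monte Carlo sampling [1, 21]. Moving in one direction until a budget is spent, with rates given by positive parts of derivatives, is the mechanism of event-chain sampling [3, 17]. Our main estimate compares a process with its time reversal, as in [11, 16]. In optimization, coordinate methods are known to stall at corners of nonsmooth functions; see [24]. Riis et al. [23] avoid this with a related dissipative step and a dense set of directions. Asl and Overton [2] show, on a family of nonsmooth functions, that the success of the gradient method depends on a small sufficient-decrease parameter.

Section 2 states the algorithm and Section 3 proves its convergence. Section 4 derives the polynomial bounds and gives two lower bounds.

## 2. The Overrelaxed Auction Algorithm

We use one formulation for all the problems. Let $X$ be a finite set, $c:X\to\mathbb R$ a cost, and $h:X\to\mathbb Z^n$ the vector of surpluses at $n\ge2$ nodes. The primal problem is

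$$\text{minimize } c(x)\quad\text{subject to } h(x)=0,\ x\in X. \tag{1}$$

Its dual is to maximize

$$q(\pi)=\min_{x\in X}\{c(x)+\pi\cdot h(x)\},\qquad \pi\in\mathbb R^n. \tag{2}$$

For each $\pi$ fix a minimizer $x(\pi)$, with ties broken by any fixed rule, and put $g(\pi)=h(x(\pi))$. Then

$$q(y)\le q(\pi)+g(\pi)\cdot(y-\pi)\qquad\text{for all } y. \tag{3}$$

If $g(\pi)=0$, then $x(\pi)$ solves (1) and $\pi$ maximizes $q$. We write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

**Assumption 1.** The components of every $h(x)$ sum to zero, and $q$ is bounded above.

**Assumption 2.** The function $q$ is supermodular: $q(y\vee z)+q(y\wedge z)\ge q(y)+q(z)$.

By Assumption 1, adding a constant to all prices leaves $q$ unchanged, and the polyhedral function $q$ attains its maximum $q^*$. Let $\Pi$ be the set of maximizers and $\Delta(\pi)=q^*-q(\pi)$. Let $L$ be a number such that $L\ge4n$ and $L\ge2\|h(x)\|_1$ for all $x$.

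**Example 1 (minimum cost flow).** Take a feasible problem with integer supplies $b_p$ and integer capacities $u_{lp}$. The set $X$ consists of the integer vectors $0\le x\le u$, and $h_p(x)$ is $b_p$ plus the inflow minus the outflow at $p$. With $r_{lp}=c_{lp}-\pi_l+\pi_p$,

$$q(\pi)=\sum_p b_p\pi_p+\sum_{(l,p)}u_{lp}\min\{0,r_{lp}\}.$$

We set $x_{lp}(\pi)=u_{lp}$ if $r_{lp}<0$, and $x_{lp}(\pi)=0$ otherwise. A concave function of $\pi_l-\pi_p$ is supermodular, so both assumptions hold. We may take $L=8U$, where $U=n+\sum u_{lp}$. The shortest path problem with cycles of positive length is a case with unit capacities.

**Example 2 (assignment).** There are $n$ persons and $n$ objects, and a complete assignment exists. In $x\in X$ each person $i$ picks an admissible object $j$, of value $v_{ij}$. The cost is minus the total value, and $h_j(x)$ is the number of persons picking $j$, minus one. Each function $\min_j(\pi_j-v_{ij})$ is supermodular, so the assumptions hold, with $L=4n$.

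**Example 3 (gross substitutes).** There are $n-1$ indivisible items and $m$ buyers with gross substitutes valuations. In $x\in X$ each buyer picks a bundle. Define $c$ and $h_1,\dots,h_{n-1}$ as in Example 2, and put $h_n=-\sum_{j<n}h_j$. Node $n$ represents money, and item $j$ costs $\pi_j-\pi_n$. Such valuations are $M^\natural$-concave [12]. By conjugacy [19, Chapter 8], each buyer's maximum utility is a submodular function of $\pi$. The assumptions hold, with $L=4nm$.

The algorithm has two versions, given by a set $D$ of directions. In the *ascending* version $D=\{e_1,\dots,e_n\}$, so prices only rise. In the *two-sided* version $D=\{\pm e_1,\dots,\pm e_{n-1}\}$, so $\pi_n$ is fixed, as is natural in Example 3. Put $g_d(\pi)=d\cdot g(\pi)$. In both versions

$$\sum_{d\in D}g_d(\pi)=0,\qquad |D|\le 2n. \tag{4}$$

The parameters are a price unit $\delta>0$ and a friction $\sigma\in(0,1)$.

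**Overrelaxed Auction Algorithm**

**Step 0:** Choose any $\pi\in\mathbb R^n$.

**Step 1:** If $g(\pi)=0$, stop.

**Step 2:** Choose $d\in D$ with probability proportional to
$$a_d(\pi)=\max\{g_d(\pi)-\sigma,\,0\}.$$
Draw a budget $B$ uniformly from $(0,a_d(\pi)]$.

**Step 3:** Repeat
$$\pi\leftarrow\pi+\delta d,\qquad\text{then}\qquad B\leftarrow B+g_d(\pi)-\sigma,$$
until $B\le0$. Go to Step 1.

An *iteration* is one pass through Steps 1–3. Nothing but $\pi$ is carried from one iteration to the next.

*Remark 1.* Step 2 needs no coordinator, since it can be realized by independent exponential clocks with rates $a_d(\pi)$. In Example 1, a node reads only its supply and the capacities and reduced costs of its own arcs.

*Remark 2.* Step 3 need not be executed one unit at a time. Along the line, $g_d$ is monotone (Lemma 3.1) and takes at most $L$ values. A move of $k$ units can therefore be computed by doubling and bisection, with $O(L\log(2k))$ evaluations of $g_d$. If $1/\sigma$ is an integer, $B$ can be drawn among the multiples of $\sigma$ without changing the distribution of the move.

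*Remark 3.* Take unit capacities and a node with surplus one. Let $0<\gamma_1\le\gamma_2\le\cdots$ be the raises at which its arcs change state. The standard algorithm raises the price by $\gamma_1$, and that of [9] by $\gamma_2$. As $\delta\to0$, our raise tends to
$$\min_{j\ge1}\ \frac{\gamma_1+\dots+\gamma_j}{j-1+\sigma}.$$
For small $\sigma$ and large $\gamma_3$ this is close to $\gamma_1+\gamma_2$. The sign conditions on the reduced costs in [9, Lemma 3.1] still hold, but the flow need not form a single path.

## 3. Convergence of the Overrelaxed Auction Algorithm

We first show that long moves increase the dual function, and that a move cannot concentrate probability. We then construct a vector that leads from any prices to optimal ones. Together these facts imply that a long run without progress must spread over many price vectors, more than its short moves can reach. Assumptions 1 and 2 are in force throughout.

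**Lemma 3.1.** *The function $t\mapsto g_d(\pi+t\delta d)$ is nonincreasing on the integers, and Step 3 terminates. If it moves $\pi$ to $\pi'=\pi+\gamma d$, then*
$$q(\pi')-q(\pi)\ge\sigma\gamma-L\delta. \tag{5}$$

**Proof.** Let $q_t=q(\pi+t\delta d)$ and $s_t=g_d(\pi+t\delta d)-\sigma$. By (3),
$$\delta(s_{t+1}+\sigma)\le q_{t+1}-q_t\le\delta(s_t+\sigma).$$
Hence $s_t$ is nonincreasing. Since $q$ is bounded above and $g_d$ is an integer, eventually $s_t\le-\sigma$. So Step 3 ends after some number $k\ge1$ of units.

The initial budget satisfies $B\le s_0$ and $B+s_1+\dots+s_{k-1}>0$. Therefore $s_1+\dots+s_k>s_k-s_0\ge-L$. Summing the left inequality above over $0\le t<k$ gives (5). □

Let $P_d(\pi,y)$ be the probability that an iteration from $\pi$ ends at $y$, given that direction $d$ was chosen. Define
$$\bar a_d(y)=\max\{\sigma-g_d(y),\,0\}.$$

**Lemma 3.2.** *For all $y$ and $d$, we have $\sum_\pi a_d(\pi)P_d(\pi,y)\le\bar a_d(y)$.*

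**Proof.** The possible starting points are $y-k\delta d$ with $k\ge1$. Let $t_k=g_d(y-k\delta d)-\sigma$, which is nondecreasing in $k$. Put $R_0=0$ and $R_k=t_1+\dots+t_k$. Only the indices with $t_k>0$ contribute, and for these the intervals $I_k=(R_{k-1},R_k]$ are disjoint.

For a move from $y-k\delta d$ with initial budget $B$, the number $B+R_{k-1}$ is uniform on $I_k$, which has length $t_k$. If the move ends at $y$, this number is the budget just before the last unit, so it lies in $(0,\bar a_d(y)]$. The term of index $k$ is thus at most the length of $I_k\cap(0,\bar a_d(y)]$. Summing over $k$ proves the lemma. □

The next lemma is a proximity estimate of a kind familiar in discrete convex analysis [15, 19]. For $\kappa\ge0$ let
$$\Pi_\kappa=\{y:\ y+[0,\kappa]^n\subseteq\Pi\}.$$

**Lemma 3.3.** *Suppose that $\Pi_\kappa\neq\emptyset$. For every $\pi$ there is a least point $\hat\pi\in\Pi_\kappa$ with $\hat\pi\ge\pi$. The map $\pi\mapsto\hat\pi$ is monotone and commutes with adding a constant to all prices. The vector $w(\pi)=\hat\pi-\pi$ satisfies*
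$$0\le w_i(\pi)\le\Delta(\pi)+n\kappa\quad\text{for all } i, \tag{6}$$
$$g(\pi)\cdot w(\pi)\ge\Delta(\pi)+\tfrac{\kappa}{2}\|g(\pi)\|_1. \tag{7}$$

**Proof.** The polyhedron $\Pi$ is closed under $\vee$, $\wedge$ and the addition of constants. For $l\ne p$ let $\theta_{lp}=\sup_{z\in\Pi}(z_p-z_l)$, which is attained when finite. We claim that
$$\Pi=\{y:\ y_p-y_l\le\theta_{lp}\ \text{for all } l\ne p\}.$$
Indeed, if $y$ satisfies these inequalities, choose $z^{lp}\in\Pi$ with $z^{lp}_l=y_l$ and $z^{lp}_p\ge y_p$. Then $y=\bigwedge_l\bigvee_{p\ne l}z^{lp}\in\Pi$.

It follows that $\Pi_\kappa$ is defined by the inequalities $y_p-y_l\le\theta_{lp}-\kappa$. Since this system is feasible, its least solution above $\pi$ is
$$\hat\pi_l=\max\Big\{\pi_{l_k}-\sum_{j<k}(\theta_{l_jl_{j+1}}-\kappa)\Big\}, \tag{8}$$
where the maximum is over sequences of distinct nodes $l=l_0,\dots,l_k$ with $k\ge0$. This formula is monotone in $\pi$ and commutes with constants.

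We prove (6) first for $\kappa=0$. For $0\le\tau\le\max_iw_i$ put $\psi(\tau)=q(\pi+(w\wedge\tau\mathbf 1))$. Take $s>0$ with $\tau+s\le\max_iw_i$, and let
$$y=\hat\pi-s\mathbf 1,\qquad z=\pi+(w\wedge\tau\mathbf 1).$$
Then $q(y)=q^*$, $q(z)=\psi(\tau)$ and $q(y\wedge z)=\psi(\tau+s)$. The point $y\vee z$ lies between $\pi$ and $\hat\pi$, and it differs from $\hat\pi$ where $w$ is largest. Thus $q(y\vee z)<q^*$, and supermodularity gives $\psi(\tau+s)>\psi(\tau)$. The function $\psi$ is piecewise linear with integer slopes, so all its slopes are at least one. Hence $\max_iw_i\le\Delta(\pi)$.

For $\kappa>0$, let $\pi^*$ be the least point of $\Pi$ above $\pi$. Since $\pi\le\pi^*$ and $\pi^*\in\Pi$, formula (8) gives $\hat\pi_l\le\pi^*_l+n\kappa$. This proves (6).

Finally, add $\kappa$ to the components of $\hat\pi$ at which $g(\pi)$ is negative. The resulting point $y$ is in $\Pi$. The negative components of $g(\pi)$ sum to $-\|g(\pi)\|_1/2$, so (3) gives (7). □

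We now come to the main estimate. Let $\pi^0,\pi^1,\dots$ be the iterates and $d_0,d_1,\dots$ the chosen directions. Put
$$\nu(\pi)=\sum_{d\in D}|g_d(\pi)|,$$
so that $\nu(\pi)\le2\|g(\pi)\|_1\le L$.

**Lemma 3.4.** *Let $G$ be a set of price vectors, and let $\varphi_d:G\to[0,1]$, $d\in D$, be functions such that*
$$S(\pi):=\sum_d\varphi_d(\pi)g_d(\pi)\ge\max\{64nL\sigma,\ \nu(\pi)/L\}\qquad\text{on } G. \tag{9}$$
*Fix an integer $T$, a number $V$ and a set of at most $W$ price vectors. Let $E$ be the event that $\pi^0,\dots,\pi^T\in G$, that $\pi^T$ lies in the given set, and that*
$$\sum_{r<T}\big(\varphi_{d_r}(\pi^r)-\varphi_{d_r}(\pi^{r+1})\big)\le V.$$
*Then*
$$\Pr(E)^2\le WL\exp\Big(\frac{V}{2L}-\frac{T}{4L^2}\Big).$$

**Proof.** By (9), $g\ne0$ on $G$. Put $\eta=1/(2L)$ and define on $G$ the positive functions
$$A=\sum_da_d,\qquad \alpha=\sum_da_de^{-\eta\varphi_d},\qquad \beta=\sum_d\bar a_de^{\eta\varphi_d}.$$
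Write $g_d^+$ and $g_d^-$ for the positive and negative parts of $g_d$. By (4), each of them sums to $\nu/2$. We have $g_d^+-\sigma\le a_d\le g_d^+$ and $g_d^-\le\bar a_d\le g_d^-+\sigma$. In particular,
$$\nu-4n\sigma\le2A\le\nu.$$

We use $e^t\le1+t+t^2$ for $|t|\le1$, then $\nu\le LS$, and then $8n\sigma\le S/(8L)$. This gives
$$\alpha+\beta\le\nu-\eta S+\eta^2\nu+4n\sigma\le2A+8n\sigma-\frac{S}{4L}\le2A-\frac{S}{8L}.$$
Since $S\ge\nu/L\ge2A/L$, we obtain
$$\alpha\beta\le\Big(\frac{\alpha+\beta}{2}\Big)^2\le A^2\Big(1-\frac1{8L^2}\Big)^2\le A^2e^{-1/(4L^2)}. \tag{10}$$
Moreover, $1\le\nu/2\le\beta\le2A\le L$.

On the event $\pi^0,\dots,\pi^k\in G$, define
$$Y_k=\prod_{r<k}\frac{A(\pi^r)\,e^{-\eta\varphi_{d_r}(\pi^r)}}{\alpha(\pi^r)},\qquad
Z_k=\prod_{r<k}\frac{A(\pi^r)\,e^{\eta\varphi_{d_r}(\pi^{r+1})}}{\beta(\pi^{r+1})}.$$
Outside this event set $Y_k=Z_k=0$. Direction $d$ is chosen with probability $a_d/A$. Each factor of $Y_T$ therefore has conditional expectation one, and $\mathbb E[Y_T]\le1$.

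For $Z$, let $\mu_k(y)=\mathbb E[Z_k;\ \pi^k=y]$. We claim that $\mu_k(y)\le1$ for every $y$. This is clear for $k=0$. If it holds for $k$, then Lemma 3.2 gives, for $y\in G$,
$$\mu_{k+1}(y)=\sum_d\frac{e^{\eta\varphi_d(y)}}{\beta(y)}\sum_\pi\mu_k(\pi)\,a_d(\pi)P_d(\pi,y)\le\sum_d\frac{e^{\eta\varphi_d(y)}\,\bar a_d(y)}{\beta(y)}=1.$$
Consequently $\mathbb E[Z_T;E]\le W$.

On $E$, inequality (10) gives
$$Y_TZ_T\ge e^{-\eta V}\,\frac{\beta(\pi^0)}{\beta(\pi^T)}\prod_{r<T}\frac{A(\pi^r)^2}{\alpha(\pi^r)\beta(\pi^r)}\ge\frac1L\exp\Big(\frac{T}{4L^2}-\eta V\Big).$$
By the Cauchy–Schwarz inequality, $\mathbb E[\sqrt{Y_TZ_T};E]\le\sqrt W$. The last two bounds prove the lemma. □

We can now state the convergence theorem. It holds for real costs.

**Theorem 3.5.** *Under Assumptions 1 and 2, run either version of the algorithm from any prices $\pi^0$. Put $\Delta_0=\Delta(\pi^0)$ and $\zeta=32L^2\delta/\sigma$. For $\lambda>0$ define*
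$$T_\lambda(F)=\Big\lceil\frac{16L}{\sigma}\ln\frac F\delta+16L^2\lambda\Big\rceil.$$

*(a) Suppose that $\sigma\le1/(64nL)$ and $\Delta_0>\zeta$. With probability at least $1-e^{-\lambda}$, prices with $\Delta(\pi)\le\zeta$ are reached within $T_\lambda(\Delta_0)$ iterations.*

*(b) Suppose that $\sigma\le1/(64n^2L)$ and $\Pi_{\zeta/n}\ne\emptyset$. With probability at least $1-e^{-\lambda}$, the algorithm stops within $T_\lambda(\Delta_0+\zeta)$ iterations. When it stops, $x(\pi)$ is an optimal solution of (1).*

**Proof.** In case (a) take $\kappa=0$ and $G=\{\Delta>\zeta\}$. In case (b) take $\kappa=\zeta/n$ and $G=\{g\ne0\}$. Put $\Phi=\Delta+n\kappa$, so that $\Phi\ge\zeta$ on $G$. Let $\Phi_0=\Phi(\pi^0)$ and $\Lambda=\ln(\Phi_0/\delta)$. Both statements follow from the bound
$$\Pr(\pi^0,\dots,\pi^T\in G)\le\exp\Big(\frac{\Lambda}{L\sigma}-\frac{T}{16L^2}\Big), \tag{11}$$
which we derive from Lemma 3.4.

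*The functions $\varphi_d$.* Let $w$ be as in Lemma 3.3. In the ascending version put $\omega_{e_i}=w_i$ and $\varphi_d=\omega_d/\Phi$. In the two-sided version put $\omega_{\pm e_i}=\pm(w_i-w_n)/2$ and $\varphi_d=\frac12+\omega_d/\Phi$. By (6), $|\omega_d|\le\Phi$ and $\varphi_d\in[0,1]$. Since the components of $g$ sum to zero, $S=g\cdot w/\Phi$ in both versions.

In case (a), inequality (7) gives $S\ge1$, which implies (9). In case (b) we have $\|g\|_1\ge2$ on $G$, and
$$S\ge\frac{\Delta+\kappa\|g\|_1/2}{\Delta+n\kappa}\ge\min\Big\{1,\frac{\|g\|_1}{2n}\Big\}\ge\max\Big\{\frac1n,\frac{\nu}{L}\Big\}.$$
The last step uses $\nu\le2\|g\|_1\le L$ and $L\ge4n$. So (9) holds again.

*The number $V$.* Consider a move of length $\gamma$ in direction $d$ between two points of $G$. We mark the new values by a prime. By Lemma 3.3, all components of $\hat\pi$ move in the same sense, each by at most $\gamma$. Hence $|\omega_d-\omega_d'|\le\gamma$ in both versions. Since $|\omega'_d|\le\Phi'$,
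$$\varphi_d-\varphi_d'\le\frac{\gamma+|\Phi-\Phi'|}{\Phi}.$$
Put $\Gamma=\Phi-\Phi'+L\delta$. By (5), $\Gamma\ge\sigma\gamma\ge0$, and so
$$\gamma+|\Phi-\Phi'|\le\frac\Gamma\sigma+\Gamma+L\delta\le\frac2\sigma\,(\Phi-\Phi'+2L\delta).$$
We use $1-\Phi'/\Phi\le\ln(\Phi/\Phi')$ and sum over the iterations. As $\Phi\ge\zeta\ge\delta$, we may take
$$V=\frac2\sigma\Big(\Lambda+\frac{2TL\delta}{\zeta}\Big).$$

*The number $W$.* By (5), the first $T$ moves have total length at most $(\Phi_0+TL\delta)/\sigma$. All iterates lie in $\pi^0+\delta\mathbb Z^n$. The number of possible values of $\pi^T$ is therefore at most
$$\Big(1+\frac{2(\Phi_0+TL\delta)}{\sigma\delta}\Big)^n\le\Big(\frac{3\Phi_0}{\sigma\delta}\Big)^n\Big(1+\frac{TL\delta}{\zeta}\Big)^n=:W.$$
Since $\Phi_0/\delta\ge32L^2/\sigma$, both $\ln(3/\sigma)$ and $\ln L$ are at most $\Lambda$. Using also $nL\le1/\sigma$, we get
$$\ln(WL)\le(2n+1)\Lambda+\frac{T\delta}{\sigma\zeta}.$$

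With these choices, $E$ is the whole event in (11). Lemma 3.4 gives
$$2\ln\Pr(E)\le\Big(2n+1+\frac1{L\sigma}\Big)\Lambda+\frac{3T\delta}{\sigma\zeta}-\frac{T}{4L^2}\le\frac{2\Lambda}{L\sigma}-\frac{T}{8L^2}.$$
This is (11). □

The dual function can decrease slightly in an iteration. Nevertheless, the accuracy reached in part (a) persists.

**Corollary 3.6.** *Under the hypotheses of Theorem 3.5(a), fix any $r\ge T_\lambda(\Delta_0)$, and keep the prices constant if the algorithm stops. With probability at least $1-2e^{-\lambda}$,*
$$\Delta(\pi^r)=O\big(\zeta\,(\lambda+\ln(1/\sigma))\big).$$

**Proof.** Except with probability $e^{-\lambda}$, some iterate up to $\pi^r$ has $\Delta\le\zeta$. Suppose that the last one is $\pi^{r-j-1}$, with $j\ge0$. By (5), $\Delta(\pi^{r-j})\le2\zeta$ and $\Delta(\pi^r)\le\zeta+(j+1)L\delta$.

Apply (11) from the starting point $\pi^{r-j}$, with $T=j$, and sum the geometric series over $j\ge J:=T_{\lambda+\ln(32L^2)}(2\zeta)$. The probability that $j\ge J$ is at most $e^{-\lambda}$. Finally, $JL\delta=O(\zeta(\lambda+\ln(1/\sigma)))$. □

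## 4. Complexity Results

We now specialize to integer data.

**Theorem 4.1.** *Consider Example 1, 2 or 3 with integer arc costs or valuations. Let $C\ge1$ bound their absolute values and those of the starting prices. The following statements hold for either version of the algorithm.*

*(a) Let $\sigma=1/(64nL)$ and $\delta=\sigma/(64nL^2)$. In an expected $O(nL^2\log(LC))$ iterations, the algorithm reaches prices $\pi$ such that one of the at most $n+1$ vectors $\lfloor\pi+\tau\mathbf 1\rfloor$, $0\le\tau<1$, maximizes $q$.*

*(b) Suppose that (1) has a unique optimal solution and, in Example 1, that all capacities are one. Let $\sigma=1/(64n^2L)$ and $\delta=\sigma/(32L^2)$. The algorithm stops with that solution after an expected $O(n^2L^2\log(LC))$ iterations.*

**Proof.** In each example, an optimal solution $x^*$ attains the minimum in (2) for some prices. For Examples 1 and 2 this is linear programming duality together with integrality. For Example 3 it is the existence of market-clearing prices [14], [19, Chapter 11]. Thus $q^*=c(x^*)$, and $\Pi$ is the set of prices at which $x^*$ attains the minimum. Since $|c(x)|\le LC/4$ and $|\pi^0\cdot h(x)|\le LC/2$, we have $\Delta_0\le LC$.

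The set $\Pi$ is described by inequalities $\pi_p-\pi_l\le\theta$ with integer $\theta$. In Examples 1 and 2 these are the complementary slackness conditions. In Example 3 they say that no buyer gains by adding, dropping or exchanging one item. For gross substitutes this implies that the buyer's bundle is optimal [13].

(a) Here $\zeta=1/(2n)$. If $\Delta(\pi)\le\zeta$, Lemma 3.3 gives $\hat\pi\in\Pi$ with $\pi\le\hat\pi\le\pi+\zeta\mathbf 1$. Since the inequalities have integer right-hand sides, $\lfloor\hat\pi+\tau\mathbf 1\rfloor\in\Pi$ for every $\tau$. This vector equals $\lfloor\pi+\tau\mathbf 1\rfloor$ except for a set of $\tau\in[0,1)$ of measure at most $n\zeta<1$. The bound on the expectation follows by integrating the tail bound of Theorem 3.5(a).

(b) Here $\zeta=1$, so we must show that $\Pi_{1/n}\ne\emptyset$. The elements of $X$ are binary vectors, and $\|x-x^*\|_1$ is an affine function of $x$. The cost $c(x)-\rho\|x-x^*\|_1$ therefore defines another problem of the same kind. By uniqueness, $x^*$ remains optimal for small $\rho>0$. Optimal prices $\pi$ for the new problem satisfy
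$$c(x)+\pi\cdot h(x)\ge c(x^*)+\rho\qquad\text{for all } x\ne x^*.$$
Hence $\Pi$ has an interior point.

Every simple cycle in the system of inequalities describing $\Pi$ then has positive integer length and at most $n$ arcs. The system remains feasible when each right-hand side is lowered by $1/n$. So $\Pi_{1/n}\ne\emptyset$, and Theorem 3.5(b) applies. □

The expected numbers of iterations are as follows. For shortest paths, $U=n+|\mathcal A|$.

| Problem | Optimal prices by rounding, part (a) | Termination, part (b) |
|---|---|---|
| Minimum cost flow | $O(nU^2\log(UC))$ | $O(n^2U^2\log(UC))$ |
| Assignment | $O(n^3\log(nC))$ | $O(n^4\log(nC))$ |
| Gross substitutes | $O(n^3m^2\log(nmC))$ | $O(n^4m^2\log(nmC))$ |

By (5), a move from $\pi$ has at most $(\Delta(\pi)+L\delta)/(\sigma\delta)$ units. From integer starting prices, all prices remain multiples of $\delta$. Remark 2 then shows that the expected running time is polynomial in $L$ and $\log C$, given demand oracles in Example 3.

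Uniqueness in part (b) can be arranged beforehand. If $x$ has $M$ binary coordinates and $K$ is a positive integer, multiply $c$ by $MK$. Then add to each coordinate an independent cost drawn uniformly from $\{0,\dots,K-1\}$. Every new optimum is optimal for the original problem. By the isolation lemma [18], it is unique with probability at least $1-M/K$.

The next proposition shows that a substantial overshoot is necessary. With $\varepsilon=0$ it applies to the algorithms of [5] and [9].

**Proposition 4.2.** *Consider the shortest path problem from $s$ to $t$ with arcs $(s,1),(1,s),(s,2),(2,s)$ of length one and an arc $(s,t)$ of length $C$. Suppose that a method starts from zero prices and raises one price per iteration, to at most $\varepsilon$ beyond the largest maximizer of $q$ along that coordinate. Then it needs at least $(C-1)/(1+\varepsilon)$ iterations to reach $\Delta<1$.*

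**Proof.** Let $H=\max\{\pi_s,\pi_1,\pi_2\}$. If one of these three prices is raised above $H+1$, the arcs of length one leaving its node are full and those entering it are empty. Its surplus is then negative, so the largest maximizer is at most $H+1$. Thus $H$ grows by at most $1+\varepsilon$ per iteration. Finally, $q(\pi)\le\pi_s-\pi_t\le H$ and $q^*=C$. □

On this graph, with integer $C$, Theorem 4.1(b) gives termination in an expected $O(\log C)$ iterations.

The last proposition shows that some power of the capacities, and a logarithm of the costs, are unavoidable for single-price methods that nearly preserve the dual value.

**Proposition 4.3.** *Send one unit from $s$ to $t$ in a network with an arc $(s,t)$ of cost $C$ and capacity one, and arcs $(s,1),(1,s)$ of cost zero and capacity $K\ge2$. Suppose that a method starts from zero prices, changes one price per iteration, never lowers $\pi_t$, and keeps $q\ge-K$. Then it needs at least $(K-1)\ln(C/K)$ iterations to reach $\Delta<1$.*

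**Proof.** Here $q(\pi)=\min\{\pi_s-\pi_t,C\}-K|\pi_s-\pi_1|$. Let $H=\max\{0,\pi_s,\pi_1\}$. The condition $q\ge-K$ gives $|\pi_s-\pi_1|\le(H+K)/K$. If one iteration increases $H$ to $H'$, it follows that $H'-H\le(H'+K)/K$. So $H+K$ grows by a factor of at most $K/(K-1)\le e^{1/(K-1)}$ per iteration. It starts at $K$ and must exceed $C$. □

By (5), our algorithm, with $t$ as node $n$, meets these conditions during its first $K/(L\delta)$ iterations.

## 5. Conclusions

Carrying the longer price raise of [9] beyond the coordinate maximum changes the dependence on the costs from linear to logarithmic. The resulting randomized auction stores only prices and uses no scaling phases, graph reduction or joint price raises. For integer data it finds optimal prices, after rounding, in expected polynomial time for assignment, gross substitutes markets and flows with polynomially bounded capacities. We have not tested it numerically. We also do not know whether a rule of this kind can match the bound of $\varepsilon$-scaling, or whether randomization is necessary.
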